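# Negative spherical multipliers beat the semidefinite bound on Gaussian Boolean quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Dualizing the spherical constraint of a Boolean quadratic program produces bounds $v(\alpha)$ that can improve on the SDP bound only for $\alpha<0$, where they are defined by non-convex problems. We show how to use negative multipliers when the cost matrix is Gaussian (GOE, scaled so that the eigenvalue bound is about $2n$). With high probability on these instances, the SDP bound stays above $2n-O(n^{3/5}\log n)$, even with all triangle inequalities. We give a randomized polynomial-time bound, valid for every input, which is at most $2n-n^{2/3}(\log n)^{-1/3}$ with high probability. More generally, for $\delta$ below a small constant, we reach $(2-\delta)n$ in time $n^{O(1)}\exp(O(n\delta^3\log^2(1/\delta)))$. The exponents $2/3$ and $3$ are optimal if the low-degree prediction holds for a noisy planted vector problem.

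**Keywords** SDP relaxation · Lagrangian duality · Spherical constraint · Sherrington–Kirkpatrick model · Average-case complexity

## 1 Introduction, motivations

An exact solver needs upper bounds that are valid for every input, cheap to compute, and small on the inputs it meets. For the problem

$$\operatorname{val}(Q)=\max\{x^\top Qx:\ x\in\{-1,1\}^n\},$$

Malick [18] obtained a family of bounds by writing the rank-one condition as a single "spherical" constraint and dualizing it. The dual function $v$ is non-decreasing, equals the SDP bound at $\alpha=0$, and tends to $\operatorname{val}(Q)$ as $\alpha\to-\infty$. Positive multipliers give up some accuracy for speed, and they are used in exact solvers [16]. Only negative multipliers can improve the bound. They lead to non-convex problems, and Ref. [18] set them aside as out of reach.

We ask how much of the negative half-line can be used in a given time when $Q$ is Gaussian, that is, for the Sherrington–Kirkpatrick model. Here $\operatorname{val}(Q)\approx1.526\,n$ by the Parisi formula [24], while the eigenvalue bound and the SDP bound are both $(2+o(1))n$ [21]. The constant $2$ persists in the sum-of-squares hierarchy up to a degree polynomial in $n$ [10], and there is evidence that no polynomial-time bound lowers it [2].

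Efficient bounds are therefore compared by their *gain* below $2n$. For the SDP bound, the first correction and the optimal rank were recently determined in Ref. [22]; the rank had been predicted by Hastings [12]. The gain is at most $n^{3/5+o(1)}$, and the usual cutting planes do not change this (Proposition 1). To our knowledge, no polynomial-time bound with a larger exponent was known. We prove the following for Gaussian instances.

- In polynomial time, $v(\alpha)$ can be bounded accurately for $|\alpha|$ up to $n^{-4/3-o(1)}$. This gives the gain $n^{2/3}(\log n)^{-1/3}$ (Theorem 3 and Corollary 1).
- For $\delta$ below a small constant, the gain $\delta n$ is reached in time $n^{O(1)}\exp(O(n\delta^3\log^2(1/\delta)))$. By comparison, enumerating a net of the relevant eigenspace takes time exponential in $n\delta^{3/2}$.
- When $n\delta^3\to\infty$, any bound with gain $\delta n$ solves a testing problem on which polynomials of degree $cn\delta^3$ fail (Theorem 4). Our exponents are thus optimal if the low-degree prediction [17] is correct for that problem.

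The proof starts by relating the spherical term to the fourth moment of a Gaussian vector (Sect. 2.1). It then suffices to certify that vectors with a nearly maximal Rayleigh quotient have kurtosis at least about $3$. On a random subspace of dimension about $\sqrt n$, fourth moments can be certified in polynomial time [3]. In dimension $d\gg\sqrt n$, the subspace can be certified to be well spread in time $\exp(\tilde O(d^2/n))$ [11]. These are the closest earlier results, but they do not suffice. Our vectors are only *near* the leading eigenspace, and a small Euclidean perturbation can change a fourth moment completely. The main new step is a certificate that any perturbation which lowers the fourth moment is expensive in the objective (Sect. 2.3).

Two tools come from work on random tensors: symmetric tensor powers, which trade time for accuracy [4,13,23,27], and the rearrangement of the square of an odd form [14]. We analyze the certificate on random instances in Sect. 3, and we discuss accuracy and speed in Sect. 4.

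### 1.1 The dual function

We write $\mathcal S_n$ for the space of symmetric matrices, $\|\cdot\|$ for the Frobenius and Euclidean norms, and $\|\cdot\|_{\rm op}$ for the operator norm. The set of correlation matrices is

$$\mathcal C=\{X\in\mathcal S_n:\ X\succeq0,\ X_{ii}=1\text{ for all }i\}.$$

Every $X\in\mathcal C$ satisfies $\|X\|\le n$, with equality exactly when $X$ has rank one [18, Theorem 1]. Hence

$$v(\alpha)=\max_{X\in\mathcal C}\ \langle Q,X\rangle-\frac\alpha2\left(\|X\|^2-n^2\right)$$

is an upper bound on $\operatorname{val}(Q)$ for every $\alpha$. Dropping the term $\|X\|^2$ gives

$$v(\alpha)\ge v(0)-|\alpha|n^2/2\qquad\text{for }\alpha\le0. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Q$, with orthonormal eigenvectors $o_1,\dots,o_n$, and set

$$S=\lambda_1I-Q\succeq0.$$

A *bounding procedure* is an algorithm, possibly randomized, whose output is at least $\operatorname{val}(Q)$ for every $Q$ and every outcome of its random choices. We count time in real arithmetic; a Gaussian sample has unit cost and a spectral decomposition has polynomial cost. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

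### 1.2 Gaussian instances

We call $Q$ a *GOE matrix* if its entries on and above the diagonal are independent centered Gaussians, with variance $1/n$ off the diagonal and $2/n$ on it. Its eigenvectors can be taken Haar distributed and independent of its eigenvalues. "With high probability" means with probability tending to $1$ as $n\to\infty$.

Define $\gamma_j$ so that the semicircle law on $[-2,2]$ gives mass $j/n$ to $[\gamma_j,2]$. Integrating the density shows that $2.8\,(j/n)^{2/3}\le2-\gamma_j\le4(j/n)^{2/3}$. Eigenvalue rigidity [9, Theorem 2.2] gives $\max_j|\lambda_j-\gamma_j|\le n^{-3/5}$ with high probability. So, with high probability,

$$|\lambda_1-2|\le2n^{-3/5}\quad\text{and}\quad (j/n)^{2/3}\le\lambda_1-\lambda_j\le5(j/n)^{2/3}\ \text{ for all }j\ge n^{1/3}. \tag{2}$$

The next result sets the benchmark.

**Proposition 1** (SDP bound and cutting planes) *For a GOE matrix, with high probability,*
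$$v(0)\ge n\lambda_1-Cn^{3/5}\log n.$$
*The same holds if the SDP relaxation is strengthened by all linear inequalities that are valid for the matrices $xx^\top$, $x\in\{-1,1\}^n$, and involve at most $n^{1/11}$ indices.*

*Proof* Let $r=\lceil n^{2/5}\rceil$ and $V_0=\sqrt{n/r}\,[o_1,\dots,o_r]$. For a fixed unit vector $y$ and $0<t<1$, the number $\|V_0^\top y\|^2$ differs from $1$ by more than $t$ with probability at most $2e^{-rt^2/12}$ [7]. Apply this to the coordinate vectors and their normalized pairwise sums. With high probability, all entries of $V_0V_0^\top-I$ are then at most $\omega=C\sqrt{(\log n)/r}$ in absolute value.

Normalize the rows of $V_0$ to obtain $V$. Then $X=VV^\top\in\mathcal C$ and $\|V-V_0\|^2\le n\omega^2$. By (2),

$$\langle S,X\rangle\le2\langle S,V_0V_0^\top\rangle+10\|V-V_0\|^2\le10n(r/n)^{2/3}+10n\omega^2\le Cn^{3/5}\log n.$$

This proves the first claim.

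The off-diagonal entries of $X$ are at most $2\omega$ in absolute value. For large $n$, every principal submatrix of order at most $n^{1/11}$ therefore has $\sum_{i<j}|X_{ij}|\le1$. Such a submatrix is the covariance of a random sign vector: with probability $|X_{ij}|$ impose the single relation $x_ix_j=\operatorname{sign}X_{ij}$, with the remaining probability impose none, and draw $x$ uniformly subject to this choice. So $X$ satisfies all the added inequalities. □

## 2 The spherical constraint and fourth moments

### 2.1 A quartic inequality

**Lemma 1** (From fourth moments to the dual function) *Let $\kappa>0$ and $0<\eta<1$. Suppose that*

$$n\sum_{i=1}^nx_i^4\ \ge\ (3-2\eta)\|x\|^4-\frac8\kappa\,\|x\|^2\,x^\top Sx\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

*Then $v(\alpha)\le n\lambda_1-(1-\eta)|\alpha|n^2/2$ for all $\alpha\in[-\kappa/(2n),0]$.*

*Proof* Take $X\in\mathcal C$, and let $x$ be a centered Gaussian vector with covariance $X$. Since $X^2\preceq nX$, we have

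$$\mathbb E\,x_i^4=3,\qquad\mathbb E\|x\|^4=n^2+2\|X\|^2\le3n^2,$$
$$\mathbb E\,\|x\|^2x^\top Sx=n\langle S,X\rangle+2\langle S,X^2\rangle\le3n\langle S,X\rangle.$$

Taking expectations in (3) gives $\langle S,X\rangle\ge\frac{\kappa}{4n}(\|X\|^2-\eta n^2)$. As $\langle S,X\rangle\ge0$, the factor $\kappa/(4n)$ may be replaced by the smaller factor $|\alpha|/2$. It remains to substitute this into

$$v(\alpha)=n\lambda_1-\frac{|\alpha|}2n^2+\max_{X\in\mathcal C}\Big(\frac{|\alpha|}2\|X\|^2-\langle S,X\rangle\Big).\qquad\square$$

Our task is now to certify (3) with $\kappa$ as large as possible.

### 2.2 Lifting into symmetric tensors

Let $\mathcal H_k$ be the space of symmetric tensors in $(\mathbb R^d)^{\otimes k}$, with $\mathcal H_0=\mathbb R$. For a unit vector $a\in\mathbb R^d$, put $P_a=I-aa^\top$ and

$$J_a=\frac1{\sqrt k}\sum_{s=1}^kP_a^{\otimes(s-1)}\otimes a\otimes P_a^{\otimes(k-s)},\qquad N_a=\sum_{s=1}^kI^{\otimes(s-1)}\otimes aa^\top\otimes I^{\otimes(k-s)}.$$

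The maps $J_a$, $J_a^\top$ and $N_a$ send symmetric tensors to symmetric tensors. We regard $J_a$ as a map from $\mathcal H_{k-1}$ to $\mathcal H_k$, and we set $\Pi_a=J_aJ_a^\top$.

**Lemma 2** (Damped coordinates) *We have $J_a^\top J_a\preceq I$, and $\Pi_a$ is an orthogonal projector with $\Pi_a\preceq N_a$. For a unit vector $m$ and $t=a^\top m$,*

$$\langle m^{\otimes k},J_am^{\otimes(k-1)}\rangle=\sqrt k\,t(1-t^2)^{k-1},\qquad\langle m^{\otimes k},\Pi_am^{\otimes k}\rangle=kt^2(1-t^2)^{k-1}\le1.$$

*Proof* The $k$ terms of $J_a$ have orthogonal ranges, because $P_aa=0$. So $J_a^\top J_a=P_a^{\otimes(k-1)}$ is a projector, and hence so is $\Pi_a$. The range of $\Pi_a$ lies in the eigenspace of $N_a\succeq0$ for the eigenvalue $1$, which gives $\Pi_a\preceq N_a$. Both formulas follow from $J_a^\top m^{\otimes k}=\sqrt k\,t\,(P_am)^{\otimes(k-1)}$. □

We also need two standard ways of passing from small submatrices to large ones (see Refs. [6,15]). For $y\in\mathbb R^n$, write

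$$[y]=\sqrt k\,\|y\|_\infty+\|y\|_1/\sqrt k.$$

**Lemma 3** (Blocks) *Let $2k\le n$, and suppose that every principal submatrix of order $2k$ of $M\in\mathcal S_n$ has operator norm at most $\mu$. Then $\|M_{TT}\|_{\rm op}\le\mu(|T|/k+1)$ for every index set $T$, and $|y^\top My'|\le\mu[y][y']$ for all $y,y'\in\mathbb R^n$.*

*Proof* Every submatrix with at most $k$ rows and $k$ columns has operator norm at most $\mu$. Splitting $T$ into $\lceil|T|/k\rceil$ groups gives the first claim.

For the second, sort the entries of $y$ by decreasing absolute value and cut them into consecutive groups $y^{(1)},y^{(2)},\dots$ of $k$ entries, the last possibly shorter. Then $\|y^{(1)}\|\le\sqrt k\|y\|_\infty$ and $\|y^{(j+1)}\|\le\|y^{(j)}\|_1/\sqrt k$, so $\sum_j\|y^{(j)}\|\le[y]$. Do the same for $y'$ and expand. □

### 2.3 The test

The test depends on an accuracy $\varepsilon\in(0,1/4]$, an integer $k\ge1$, and an absolute constant $C_0\ge1$ that is fixed in Theorem 2. Set

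$$\ell=\log\frac{en}k,\qquad p=k\ell,\qquad d=\Big\lfloor\varepsilon\sqrt{nk/\ell}\Big\rfloor,\qquad b=\frac dk,\qquad\kappa=\Big(\frac dn\Big)^{2/3}.$$

For fixed $\varepsilon$ and $n/k\to\infty$, we have $b=(n/k)^{1/2+o(1)}$ and $\kappa=(n/k)^{-1/3+o(1)}$. So there is $N(\varepsilon)$ such that $n/k\ge N(\varepsilon)$ implies $d\ge1$ and

$$25d\le\varepsilon^2n,\qquad C_0\sqrt{dp}\le\varepsilon d,\qquad3C_0\kappa\sqrt{b\ell}\le\varepsilon^2. \tag{4}$$

We assume $n/k\ge N(\varepsilon)$ from here to the end of Sect. 3. In particular $\log n\le p\le\varepsilon^2d$ and $1/b\le\varepsilon^2$. Since $d\le bp$, the definition of $d$ also gives

$$b^{3/2}\sqrt{dp}\le pb^2\le\varepsilon^2n. \tag{5}$$

*The leading eigenvectors.* Draw independently a Haar orthogonal matrix $O_d$ of order $d$ and an $n\times d$ standard Gaussian matrix $\Gamma$. Set

$$A=[o_1,\dots,o_d]\,O_d\,(\Gamma^\top\Gamma)^{1/2}.$$

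Let $a_1,\dots,a_n$ be the rows of $A$, and reject if one of them is zero. Write $J_i,\Pi_i,N_i$ for the operators attached to $a_i/\|a_i\|$. Define

$$B=b^2\sum_{i=1}^n\Pi_i\otimes\Pi_i,\qquad\bar B=nb^2\,\mathbb E_a(\Pi_a\otimes\Pi_a),\qquad R_i=\Big(\frac{\|a_i\|^2}k\Big)^{3/2}(B+nI)^{-1/2}(\Pi_i\otimes J_i),$$

where $a$ is uniform on the unit sphere of $\mathbb R^d$.

*The other eigenvectors.* For $d<j\le n$, let $h_j=(d/j)^{2/3}$, and let $\bar h$ be the average of these numbers. Comparison with integrals gives

$$0<h_j\le1,\qquad\bar h\le4\kappa,\qquad\sum_{j>d}(h_j-\bar h)^2\le\sum_{j>d}h_j^2\le3d. \tag{6}$$

Define

$$H=\sum_{j>d}h_jo_jo_j^\top,\qquad H_0=\sum_{j>d}(h_j-\bar h)o_jo_j^\top,\qquad K=\sum_{i,j=1}^n(H_0)_{ij}\,R_i\otimes R_j^\top.$$

The test *accepts* if the following five conditions hold.

- **(T1)** $\lambda_1-\lambda_j\ge(j/n)^{2/3}$ for all $j>d$.
- **(T2)** $\|A^\top A-nI\|_{\rm op}\le\varepsilon n$.
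- **(T3)** All principal submatrices of order $2k$ of $AA^\top-dI$ and of $nH_0$ have operator norm at most $C_0\sqrt{dp}$.
- **(T4)** $B\succeq\bar B-C_0\varepsilon(\bar B+nI)$.
- **(T5)** $\|K\|_{\rm op}\le C_0\varepsilon^2$.

The test takes time $e^{O(p)}$. Indeed, (T3) involves $\binom n{2k}\le e^{2p}$ index sets. Also $\dim\mathcal H_k\le\binom nk\le e^p$, so $B$ and $K$ have orders at most $e^{2p}$ and $e^{4p}$. In the monomial bases, the entries of $J_a$ are obtained by expanding $\sqrt k\,(a^\top m)(m^\top P_am')^{k-1}$ in $m$ and $m'$. The entries of $\Pi_a\otimes\Pi_a$ are thus polynomials of degree at most $8k$ in $a$, and $\bar B$ is computed from the explicit moments of the sphere.

*Example 1* (The polynomial-time case) For $k=1$ we have $J_a=a$ and $\Pi_a=aa^\top$. Then $B$ is a multiple of the fourth-moment matrix of the normalized rows of $A$. The largest matrix in the test is $K$, of order $d^3\le n^{3/2}$. □

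**Theorem 1** (Validity) *There are absolute constants $\varepsilon_0$ and $C_1$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n/k\ge N(\varepsilon)$. For every $Q\in\mathcal S_n$ and every outcome of the random choices, acceptance implies (3) with $\eta=C_1\varepsilon$.*

*Proof* By (T2), the columns of $A$ form a basis of the span of $o_1,\dots,o_d$. Write $x=u+w$, with $u=Am$ and $w$ orthogonal to this span, and put $D=x^\top Sx/\kappa$. Condition (T1) gives $D\ge\sum_{j>d}(o_j^\top w)^2/h_j$. Hence

$$\|w\|^2\le D\qquad\text{and}\qquad(f^\top w)^2\le D\,f^\top Hf\quad\text{for all }f\in\mathbb R^n. \tag{7}$$

If $m=0$, the right-hand side of (3) is non-positive. By homogeneity we may therefore assume $\|m\|=1$. By (T2), (T3) and (4),

$$\big|\|u\|^2-n\big|\le\varepsilon n,\qquad\big|\|a_i\|^2-d\big|\le\varepsilon d. \tag{8}$$

Set

$$t_i=\frac{u_i}{\|a_i\|},\qquad\chi_i=(1-t_i^2)^{2k-2}\in[0,1],\qquad\psi_i=u_i^3\chi_i,\qquad F=\sum_iu_i^4\chi_i.$$

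Lemma 2 and (8) give $u_i^2\chi_i^{1/2}\le2b$. It follows that

$$u_i^4\chi_i\le2b\,u_i^2,\qquad|\psi_i|\le\sqrt{2b}\,u_i^2,\qquad|\psi_i|\le(2b)^{3/2}. \tag{9}$$

*Step 1: the fourth moment of $u$.* Let $z=m^{\otimes k}\otimes m^{\otimes k}$ and $z'=m^{\otimes k}\otimes m^{\otimes(k-1)}$. By Lemma 2,

$$\langle z,Bz\rangle=d^2\sum_it_i^4\chi_i,\qquad\langle z,\bar Bz\rangle=nd^2\,\mathbb E\,t^4(1-t^2)^{2k-2},$$

where $t$ is a coordinate of a uniform unit vector in $\mathbb R^d$. We have $\mathbb Et^4=3/(d(d+2))$, $\mathbb Et^6\le15/d^3$ and $(1-t^2)^{2k-2}\ge1-2kt^2$. So $\langle z,\bar Bz\rangle$ lies between $(3-36/b)n$ and $3n$. For $\varepsilon_0$ small enough, (T4) and (8) now yield

$$F\ge(3-C\varepsilon)n\ge2n,\qquad\langle z,(B+nI)z\rangle\le2F. \tag{10}$$

*Step 2: the form $\psi^\top H_0\psi$.* Put $y=(B+nI)^{1/2}z$. Lemma 2 gives $\psi_i=\langle y,R_iz'\rangle=\langle z',R_i^\top y\rangle$. By (T5) and (10),

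$$\psi^\top H_0\psi=\langle y\otimes z',K(z'\otimes y)\rangle\le\|K\|_{\rm op}\|y\|^2\le2C_0\varepsilon^2F. \tag{11}$$

*Step 3: the large coordinates.* Let $T=\{i:u_i^2>\varepsilon^2/\kappa\}$ and $s=\sum_{i\in T}u_i^2$, so that $|T|\le\kappa s/\varepsilon^2$. Note that $\sqrt{dp}/k=\sqrt{b\ell}$. Lemma 3, (T3) and (4) give

$$s\le\|(AA^\top)_{TT}\|_{\rm op}\le d+C_0\sqrt{dp}\,(|T|/k+1)\le(1+\varepsilon)d+s/3.$$

Thus $s\le2d=2bk$. By (9) and (5),

$$\sum_{i\in T}u_i^4\chi_i\le4kb^2\le4\varepsilon^2n. \tag{12}$$

Split $\psi=f+g$, where $g$ is supported on $T$ and $f$ on its complement. By (9), $[g]\le2\sqrt k\,(2b)^{3/2}$. The Cauchy–Schwarz inequality gives $\|\psi\|_1\le\|u\|\sqrt F\le F$, and we have $k\|\psi\|_\infty\le4kb^2\le F$. So $[f]\le[\psi]\le2F/\sqrt k$. Lemma 3, (T3) and (5) then give

$$|\psi^\top H_0\psi-f^\top H_0f|=|g^\top H_0(\psi+f)|\le\frac{C_0\sqrt{dp}}n\cdot8(2b)^{3/2}F\le C\varepsilon^2F.$$

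By the definition of $T$, we also have $\|f\|^2\le\varepsilon^2F/\kappa$. Combining these bounds with (6) and (11),

$$f^\top Hf\le f^\top H_0f+\bar h\|f\|^2\le C\varepsilon^2F. \tag{13}$$

*Step 4: the fourth moment of $x$.* Convexity gives $x_i^4\ge\chi_ix_i^4\ge\chi_i(u_i^4+4u_i^3w_i)$. Sum over $i\notin T$, and use (12), (7) and (13):

$$\sum_ix_i^4\ge F-4\varepsilon^2n+4f^\top w\ge F-4\varepsilon^2n-C\varepsilon\sqrt{FD}\ge(3-C\varepsilon)n-C\varepsilon D.$$

The last inequality uses $2\sqrt{FD}\le F+D$ and (10). Multiplying by $n$ and using (8), we get

$$n\sum_ix_i^4\ge(3-C\varepsilon)\|u\|^4-C\varepsilon\|x\|^2D.$$

Finally, $\|u\|^4=(\|x\|^2-\|w\|^2)^2\ge\|x\|^4-2\|x\|^2D$ by (7). This proves (3), since $6+C\varepsilon\le8$ for $\varepsilon_0$ small enough. □

## 3 The test on random instances

### 3.1 A matrix inequality

The delicate condition is (T5). The logarithm of the order of $K$ can be a power of $n$, so the dependence on it must be sharp. The proof below combines a classical comparison between Haar and Gaussian matrices (as in Ref. [20]), a moment bound in the manner of Buchholz [5], and the exponential method of Ref. [1].

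**Lemma 4** (Quadratic forms with matrix coefficients) *Let $n\ge24$ and $1\le d\le n/4$. Let $H_0$ be built as above from a uniformly random orthonormal basis $(o_j)_{j>d}$ of a fixed subspace of dimension $n-d$. Let $R_1,\dots,R_n$ be any fixed $\nu_1\times\nu_2$ matrices with*

$$\sum_iR_iR_i^\top\preceq\sigma_1^2I,\qquad\sum_iR_i^\top R_i\preceq\sigma_2^2I,\qquad0<\sigma_1\le\sigma_2.$$

*Then for every $t>0$, with probability at least $1-2\nu_1\nu_2e^{-t}$,*

$$\Big\|\sum_{i,j}(H_0)_{ij}R_i\otimes R_j^\top\Big\|_{\rm op}\le\frac{80}n\left(\sigma_1\sigma_2\sqrt{dt}+\sigma_2^2t\right).$$

*Proof* Call this matrix $K$, and put $n'=n-d$. Write $H_0=VO\Delta O^\top V^\top$. Here $V$ is a fixed $n\times n'$ matrix with orthonormal columns, $O$ is Haar orthogonal of order $n'$, and $\Delta=\operatorname{Diag}(h_j-\bar h)$ has trace zero. Since $VV^\top\preceq I$, the matrices $R'_j=\sum_iV_{ij}R_i$ satisfy the same two hypotheses as the $R_i$. We have $K=\mathcal L(O\Delta O^\top)$, where

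$$\mathcal L(M)=\sum_{i,j}M_{ij}R'_i\otimes R_j'^\top.$$

*Comparison with Gaussian matrices.* Let $\Gamma=O\Sigma$ be the polar decomposition of a standard Gaussian matrix of order $n'$. The factor $\Sigma$ is independent of $O$, and its law is invariant under orthogonal conjugation. The linear map $M\mapsto\mathbb E\,\Sigma M\Sigma$ on $\mathcal S_{n'}$ commutes with these conjugations, so it has the form $M\mapsto\rho M+\rho'\operatorname{trace}(M)I$. Therefore

$$\mathbb E[\Gamma\Delta\Gamma^\top\mid O]=\rho\,O\Delta O^\top.$$

Taking $M=\operatorname{Diag}(1,-1,0,\dots,0)$ shows that $\rho=\mathbb E\Sigma_{11}^2-\mathbb E\Sigma_{12}^2$. Now $\mathbb E\operatorname{trace}\Sigma^2=n'^2$ and $\mathbb E\operatorname{trace}\Sigma^4=n'^2(2n'+1)$. The first identity gives $\mathbb E\Sigma_{12}^2\le2$. Hölder's inequality gives

$$\mathbb E\Sigma_{11}^2\ge\Big(\frac{\mathbb E\operatorname{trace}\Sigma}{n'}\Big)^2\ge\frac{n'^2}{2n'+1}.$$

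So $\rho\ge n'/2-3\ge n/4$.

Let $\tilde\Gamma$ be an independent copy of $\Gamma$. The matrices $\Gamma_{1,2}=(\Gamma\pm\tilde\Gamma)/\sqrt2$ are independent and standard Gaussian, and

$$\mathbb E\,\tilde\Gamma\Delta\tilde\Gamma^\top=0,\qquad\Gamma\Delta\Gamma^\top-\tilde\Gamma\Delta\tilde\Gamma^\top=\Gamma_1\Delta\Gamma_2^\top+\Gamma_2\Delta\Gamma_1^\top.$$

For every non-negative convex function $\Phi$ on square matrices, Jensen's inequality thus gives

$$\mathbb E\,\Phi\big(\tfrac\rho2O\Delta O^\top\big)\le\mathbb E\,\Phi\big(\tfrac12\Gamma_1\Delta\Gamma_2^\top+\tfrac12\Gamma_2\Delta\Gamma_1^\top\big)\le\mathbb E\,\Phi(\Gamma_1\Delta\Gamma_2^\top). \tag{14}$$

Moreover, $\mathcal L(\Gamma_1\Delta\Gamma_2^\top)=\sum_j\Delta_{jj}\,G_j\otimes G_j'^\top$, where all the $G_j$ and $G'_j$ are independent copies of $G=\sum_i\xi_iR'_i$, with independent standard Gaussians $\xi_i$.

*Moments.* We claim that, for every integer $q\ge1$,

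$$\|\mathbb E(GG^\top)^q\|_{\rm op}\le(2q-1)!!\,\sigma_1^2\sigma_2^{2q-2},\qquad\|\mathbb E(G^\top G)^q\|_{\rm op}\le(2q-1)!!\,\sigma_2^{2q}. \tag{15}$$

Wick's formula writes each expectation as a sum over the $(2q-1)!!$ pairings of the $2q$ factors. Fix a pairing and read the product from right to left. Let $M_i$ stand for $R'_i$ or $R_i'^\top$, according to the factor. The corresponding term is a composition of $2q$ maps:

- the first member of a pair acts as $\zeta\mapsto\sum_iM_i\zeta\otimes e_i$, which stores the summation index in a new tensor factor;
- the second member acts as $\sum_i\zeta_i\otimes e_i\mapsto\sum_iM_i\zeta_i$, which removes that factor.

Each map is the identity on the other stored indices. Its norm is $\|\sum_iM_i^\top M_i\|_{\rm op}^{1/2}$ in the first case and $\|\sum_iM_iM_i^\top\|_{\rm op}^{1/2}$ in the second, hence at most $\sigma_2$. In $(GG^\top)^q$, the rightmost map is of the first kind with $M_i=R_i'^\top$, and the leftmost is of the second kind with $M_i=R'_i$. Both have norm at most $\sigma_1$. This proves (15).

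*Exponential moments.* For a matrix $M$, write $\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$; its largest eigenvalue is $\|M\|_{\rm op}$. Let $Z_j=\widehat{G_j\otimes G_j'^\top}$. The odd moments of $Z_j$ vanish by symmetry. The matrix $Z_j^{2q}$ is block diagonal, with blocks

$$(G_jG_j^\top)^q\otimes(G_j'^\top G'_j)^q\qquad\text{and}\qquad(G_j^\top G_j)^q\otimes(G'_jG_j'^\top)^q.$$

By independence and (15), $\|\mathbb EZ_j^{2q}\|_{\rm op}\le(2q)!\,\sigma_1^2\sigma_2^{4q-2}$. Summing the exponential series, we obtain

$$\|\mathbb Ee^{sZ_j}\|_{\rm op}\le\exp\big(\tfrac43s^2\sigma_1^2\sigma_2^2\big)\qquad\text{for }|s|\le1/(2\sigma_2^2).$$

Apply (14) to the convex function $\Phi(M)=\operatorname{trace}\exp(s\widehat{\mathcal L(M)})$. Then remove the $Z_j$ one at a time with the Golden–Thompson inequality $\operatorname{trace}e^{M+M'}\le\operatorname{trace}(e^Me^{M'})$. In view of (6), for $0<s\le1/(2\sigma_2^2)$,

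$$\mathbb E\exp\big(\tfrac{s\rho}2\|K\|_{\rm op}\big)\le2\nu_1\nu_2\prod_j\|\mathbb Ee^{s\Delta_{jj}Z_j}\|_{\rm op}\le2\nu_1\nu_2\exp(4ds^2\sigma_1^2\sigma_2^2).$$

Choose $s=\min\{\sqrt{t/d}/(\sigma_1\sigma_2),\,1/(2\sigma_2^2)\}$. By Markov's inequality, $\|K\|_{\rm op}\le10t/(\rho s)$ with probability at least $1-2\nu_1\nu_2e^{-t}$. The result follows from $\rho\ge n/4$. □

### 3.2 Acceptance

**Theorem 2** (Acceptance) *There is an absolute constant $C_0$ such that the following holds for $\varepsilon\le1/4$ and $n/k\ge N(\varepsilon)$. If $Q$ has Haar distributed eigenvectors and fixed eigenvalues satisfying (T1), then the test, run on these eigenvectors, accepts with probability at least $1-10/n$.*

*Proof* By the polar decomposition, $A$ is a standard Gaussian matrix. Given $A$, the family $(o_j)_{j>d}$ is a uniform orthonormal basis of the orthogonal complement of its columns. We bound five failure probabilities by $2e^{-p}\le2/n$ each.

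*(T2) and the first half of (T3).* For $N\ge r$, the singular values of an $N\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [26, Corollary 5.35]. With $t=\sqrt d$ and (4), this gives (T2). Next apply it with $t=\sqrt{6p}$ to each of the at most $e^{2p}$ sets of $2k$ rows of $A$. The corresponding submatrices of $AA^\top-dI$ then have operator norm at most $8\sqrt{dp}+16p\le24\sqrt{dp}$.

*(T4).* The independent matrices

$$Y_i=b^2(\bar B+nI)^{-1/2}(\Pi_i\otimes\Pi_i)(\bar B+nI)^{-1/2}$$

satisfy $0\preceq Y_i\preceq(b^2/n)I$ and $\sum_i\mathbb EY_i\preceq I$. So both the norms of the centered summands and the norm of their total variance are at most $b^2/n\le\varepsilon^2/p$. The matrix Bernstein inequality [25, Theorem 1.4] gives

$$\mathbb P\Big(\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_{\rm op}\ge C_0\varepsilon\Big)\le2e^{2p}\exp\Big(-\frac{C_0^2\,p}{2(1+C_0/3)}\Big).$$

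This is at most $2e^{-p}$ for $C_0$ large. Outside this event, (T4) holds.

*The second half of (T3).* For each set of $2k$ coordinates, take a $1/4$-net of the unit sphere on these coordinates, with at most $9^{2k}$ points. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [26, Lemmas 5.2 and 5.4]. There are at most $e^{7p}$ points $y$ in all. Apply Lemma 4 to each, with the $1\times1$ matrices $y_i$, with $\sigma_1=\sigma_2=1$, and with $t=8p$. We obtain $n|y^\top H_0y|\le C\sqrt{dp}$ for all of them.

*(T5).* Condition on a matrix $A$ that satisfies (T2) and the first half of (T3). The $R_i$ are then fixed, and $|\|a_i\|^2-d|\le\varepsilon d$. Consequently

$$(\|a_i\|^2/k)^3\le2b^3,\qquad\sum_iN_i\preceq k\,\frac{(1+\varepsilon)n}{(1-\varepsilon)d}\,I\preceq\frac{2n}b\,I.$$

By Lemma 2, $(\Pi_i\otimes J_i)(\Pi_i\otimes J_i)^\top=\Pi_i\otimes\Pi_i$ and $(\Pi_i\otimes J_i)^\top(\Pi_i\otimes J_i)\preceq N_i\otimes I$. Hence

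$$\sum_iR_iR_i^\top\preceq2b\,I,\qquad\sum_iR_i^\top R_i\preceq\frac{2b^3}n\sum_iN_i\otimes I\preceq4b^2I.$$

Here $\nu_1\nu_2\le e^{4p}$. Lemma 4 with $t=5p$, followed by (5), gives

$$\|K\|_{\rm op}\le\frac Cn\big(b^{3/2}\sqrt{dp}+pb^2\big)\le2C\varepsilon^2.$$

The constants $C$ in this proof do not depend on $C_0$ or $\varepsilon$, so a single large $C_0$ works for all the conditions. □

## 4 Accuracy and speed

### 4.1 Bounds from negative multipliers

**Theorem 3** (Negative multipliers) *For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For an integer $k$ with $1\le k\le c_\eta n$, put*

$$\ell=\log(en/k),\qquad\alpha_k=-c_\eta\,(k/\ell)^{1/3}n^{-4/3},\qquad\bar v(\alpha)=n\lambda_1-(1-\eta)|\alpha|n^2/2.$$

*There is a randomized test, running in time $e^{O(k\ell)}$, such that:*

(i) *for every $Q\in\mathcal S_n$, acceptance implies $\operatorname{val}(Q)\le v(\alpha)\le\bar v(\alpha)$ for all $\alpha\in[\alpha_k,0]$;*

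(ii) *for a GOE matrix, with high probability (uniformly in $k$), the test accepts and*
$$\bar v(\alpha)-v(\alpha)\le\eta|\alpha|n^2/2+Cn^{3/5}\log n\qquad\text{for all }\alpha\in[\alpha_k,0].$$

*Proof* Run the test of Sect. 2.3 with $\varepsilon=\min\{1/4,\varepsilon_0,\eta/C_1\}$. Since $\kappa\ge(\varepsilon/2)^{2/3}(k/(n\ell))^{1/3}$, we can choose $c_\eta$ so that $n/k\ge N(\varepsilon)$ and $|\alpha_k|\le\kappa/(2n)$. Then (i) follows from Theorem 1 and Lemma 1.

For large $n$, we have $d\ge n^{1/3}$ whatever $k$ is, so (2) implies (T1). Theorem 2, applied conditionally on the eigenvalues, gives acceptance. The error estimate follows from (1) and Proposition 1. □

**Corollary 1** (Gain versus time) *There is an absolute constant $\delta_0>0$ such that, for any $\delta=\delta(n)\in(0,\delta_0]$, some bounding procedure runs in time*

$$n^{O(1)}\exp\big(O(n\delta^3\log^2(1/\delta))\big)$$

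*and returns at most $(2-\delta)n$ with high probability on a GOE matrix. In particular, the bound $2n-n^{2/3}(\log n)^{-1/3}$ is reached with high probability in polynomial time.*

*Proof* Take $\eta=1/2$ and $k=\lceil Ln\delta^3\log(1/\delta)\rceil$, where $L$ is a large absolute constant. For $\delta_0$ small and $n$ large, we have $k\le c_{1/2}n$ and $\ell\le4\log(1/\delta)$. Return $\bar v(\alpha_k)$ if the test accepts, and $n\lambda_1$ otherwise. This is a bounding procedure by Theorem 3(i).

Since $k/\ell\ge Ln\delta^3/4$, the quantity $|\alpha_k|n^2/4$ is at least $2\delta n$ when $L$ is large. It is also at least $cn^{2/3}(\log n)^{-1/3}$, while $n|\lambda_1-2|\le2n^{2/5}$ by (2). So $\bar v(\alpha_k)\le(2-\delta)n$ with high probability.

The running time follows from $k\ell\le\log(en)+4Ln\delta^3\log^2(1/\delta)$. For the last claim, take $\delta=(n\log n)^{-1/3}$. □

By Proposition 1, this polynomial-time bound lies below the SDP bound by at least $(1-o(1))\,n^{2/3}(\log n)^{-1/3}$ with high probability. The same is true if the triangle and pentagonal inequalities are added to the SDP.

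### 4.2 Larger gains and planted vectors

Given $d<n$, put $\tau=(d/n)^{2/3}$. Consider two laws for an $n\times d$ matrix $A$.

- Under $\mathbb P_0$, the matrix $A$ is standard Gaussian.
- Under $\mathbb P_1$, we have $A=ym^\top+\Gamma(I-mm^\top)$ with $y=\sqrt{1-\tau}\,x+\sqrt\tau\,\xi$. Here $x\in\{-1,1\}^n$ and the unit vector $m$ are uniform, $\xi$ and $\Gamma$ are standard Gaussian, and all four are independent.

This is the problem of detecting a Boolean vector planted in a random subspace [8,10,19]. The noise is included because lattice reduction solves the noiseless version [28].

The reduction below is the spectral planting of Bandeira, Kunisky and Wein [2], applied to a subspace of small dimension. Estimates like (ii) appear in Refs. [8,19]; we give a proof because we need the dependence on the degree.

**Theorem 4** (Reduction and low-degree bound) *Let $\delta=\delta(n)\le1$ satisfy $n\delta^3\to\infty$, and let $d=\lfloor n(\delta/17)^{3/2}\rfloor$.*

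(i) *Suppose that a bounding procedure returns at most $(2-\delta)n$ with high probability on a GOE matrix. Then, with polynomial additional time, one can distinguish $\mathbb P_0$ from $\mathbb P_1$ with error probability tending to $0$.*

(ii) *For large $n$, every polynomial $f$ of degree at most $cn\delta^3$ in the entries of $A$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le C(n\delta^3)^{-1/2}\sqrt{\operatorname{Var}_0f}.$$

*Proof* (i) Given $A$, build $Q$ as follows. Its eigenvalues are those of an independent GOE matrix. Its first $d$ eigenvectors form a uniform orthonormal basis of the column space of $A$, and the others form a uniform orthonormal basis of the orthogonal complement. Under $\mathbb P_0$, $Q$ is a GOE matrix.

Under $\mathbb P_1$, the vector $y=Am$ lies in the column space. The squared distance from $x$ to this space is thus at most $\tau\|\xi\|^2/(1-\tau)$, which is at most $2\tau n$ with high probability. By (2), $x^\top Sx\le5\tau n+10\tau n$. Hence, with high probability,

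$$\operatorname{val}(Q)\ge2n-2n^{2/5}-\tfrac{15}{17}\delta n>(2-\delta)n.$$

Comparing the output of the procedure with $(2-\delta)n$ distinguishes the two laws.

(ii) Let $\phi_j$ be the orthonormal Hermite polynomials. The law of $y_1$ has a bounded density $\varphi=\sum_j\beta_j\phi_j$ with respect to the standard Gaussian law, where $\beta_j=(1-\tau)^{j/2}\,\mathbb E\phi_j(x_1)$. Thus $\beta_0=1$, $\beta_1=\beta_2=\beta_3=0$ and $|\beta_j|\le|\phi_j(1)|$. Mehler's formula gives

$$\sum_j\phi_j(1)^2z^j=(1-z^2)^{-1/2}e^{z/(1+z)},$$

which is less than $2$ at $z=1/2$. So $\Psi(z)=\sum_j\beta_j^2z^j$ satisfies $\Psi(z)\le1+(2z)^4$ for $0\le z\le1/2$.

The likelihood ratio is $d\mathbb P_1/d\mathbb P_0=\mathbb E_m\prod_i\varphi(a_i^\top m)$. Let $L_j$ be its Hermite component of total degree $j$. For unit vectors $m$ and $m'$, the expectation $\mathbb E_0\,\phi_j(a_1^\top m)\phi_{j'}(a_1^\top m')$ equals $(m^\top m')^j$ if $j=j'$, and $0$ otherwise. Therefore, with $m'$ an independent copy of $m$,

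$$\mathbb E_0L_j^2=\mathbb E(m^\top m')^j\cdot\big(\text{coefficient of }z^j\text{ in }\Psi(z)^n\big).$$

This vanishes for $j=1,2,3$. For $4\le j\le n$, the first factor is at most $(j/d)^{j/2}$. The second is at most $z^{-j}\Psi(z)^n$, which for $2z=(j/n)^{1/4}$ is at most $(2e)^j(n/j)^{j/4}$. Hence

$$\mathbb E_0L_j^2\le(900\,jn/d^2)^{j/4}.$$

For $j\le d^2/(14400\,n)$, the base is at most $1/16$, so $\mathbb E_0L_j^2\le900\,j\,2^{4-j}\,n/d^2$. The sum over these $j\ge4$ is at most $Cn/d^2$. If the degree of $f$ is in this range, then

$$\mathbb E_1f-\mathbb E_0f=\sum_{1\le j\le\deg f}\mathbb E_0\big[(f-\mathbb E_0f)L_j\big].$$

The Cauchy–Schwarz inequality gives the result, because $d^2/n$ is of order $n\delta^3$. □

*Remark 1* (What is conditional) Theorem 4 is unconditional, but it is not a lower bound on running time. The low-degree prediction [17] for this problem is the following unproved statement: for $0<\theta'<\theta<1$ and $d$ of order $n^{(1+\theta)/2}$, no algorithm running in time $\exp(n^{\theta'})$ distinguishes $\mathbb P_0$ from $\mathbb P_1$ with vanishing error.

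If it holds, then for every $\theta\in(0,1)$, Corollary 1 and Theorem 4(i) show that the best time in which the gain $n^{(2+\theta)/3}$ can be reached is $\exp(n^{\theta+o(1)})$. In particular, the exponents $2/3$ for the gain and $-4/3$ for the multiplier are then the best possible in polynomial time. □

## 5 Conclusion

On Gaussian instances, part of the negative branch of the spherical dual function is within reach. Its decrease can be certified in polynomial time down to $\alpha=-n^{-4/3-o(1)}$, and the resulting gain exceeds that of the SDP relaxation by a factor of at least $n^{1/15-o(1)}$. More time buys larger multipliers, up to order $1/n$, and the exponent of this trade-off matches the low-degree prediction.

The results are asymptotic, and we make no claim about performance at practical sizes. The test is valid for every matrix, but our proof that it accepts uses Haar distributed eigenvectors. Whether the same gain can be certified for max-cut on Erdős–Rényi graphs remains open.
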